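# Counterfactual estimation in sequential experiments without exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of every unit×time counterfactual mean in a sequential experiment with $N$ units, $T$ time points and a bilinear factor model. Existing guarantees for general adaptive policies need a lower bound on the assignment probabilities. We replace this requirement by a noiseless identifiability condition on the realized design, which defines an effective sampling rate $p$. The policy may be unknown, deterministic and pooled across units. We obtain squared error $e^{O(\sqrt{\log(N+T)})}/(p\min(N,T))$ for all entries, and show that the subpolynomial factor is necessary up to the constant in its exponent. When most pairs of units are treated together, a polynomial-time estimator reduces this factor to logarithms. For an exploration rate $T^{-\beta}$ with $\beta<1/2$, it improves the nearest neighbor rate $T^{-(1-2\beta)/3}+N^{-2/(d+2)}$ to the optimal $T^{-(1-\beta)}+N^{-1}$, up to logarithms.

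## 1 Introduction

Adaptive algorithms assign the treatments in many mobile health trials, tutoring systems and online platforms. After such a study, one wants to know how each participant would have responded to each treatment at each time. The algorithms are seldom designed for this purpose. Greedy and upper confidence bound rules are deterministic, budgets couple the assignments, and participants enter and leave. Many assignment probabilities are therefore exactly zero.

Fix one treatment, and let $A_{it}\in\{0,1\}$ indicate whether unit $i\in[N]$ receives it at time $t\in[T]$. Its potential outcomes are
$$Y_{it}=\theta_{it}+\varepsilon_{it},\qquad \theta_{it}=\langle u_i,v_t\rangle,\qquad u_i,v_t\in\mathbb R^d.$$
They are observed on the *design* $\Omega=\{(i,t):A_{it}=1\}$. The goal is to estimate each entry of $\Theta=(\theta_{it})$.

The closest work is that of Dwivedi et al. [1]. Their main result [1, Thm. 3.1] bounds the error of nearest neighbors for i.i.d. factors under an exploration condition:

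> **(E)** Given the factors and the observed history, $A_{1t},\dots,A_{Nt}$ are independent with means at least $p_t$, where $p_1\ge\dots\ge p_T$.

For fixed $t$ and $p_T\asymp T^{-\beta}$ with $\beta<1/2$, their squared error is
$$\widetilde O\big(T^{-(1-2\beta)/2}+M/N\big)\qquad\text{or}\qquad\widetilde O\big(T^{-(1-2\beta)/3}+N^{-2/(d+2)}\big),\tag{1}$$
for $M$ unit types or for continuous unit factors, respectively.

Faster rates are known under uniform sampling [2, 3] and for a particular $\epsilon$-greedy algorithm with known propensities [4]. Positivity has been removed for designs with fully observed anchor blocks [5], and for additive and rank-one matrices [6]. These last two works need the noise to have mean zero given the whole design, which fails when assignments respond to outcomes. Such feedback can be costly: in linear regression, it can inflate the squared error for one coordinate by the number of parameters [7, 8]. Here that number is of order $N+T$.

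**Our contributions.**

- Thm. 1 gives an entrywise bound with no condition on assignment probabilities and no distributional assumption on the factors. It applies whenever the final design would still determine $\Theta$, in the absence of noise, after some erasures.
- Thm. 2 shows that the factor $e^{C\sqrt{\log(N+T)}}$ in this bound is necessary, up to the value of $C$.
- Thm. 3 gives a polynomial-time estimator that loses only logarithms when most pairs of units are treated together, again without (E). Under (E), it improves both rates in (1) to the optimal one (Cor. 1).

**Organization.** Sec. 2 gives the set-up and the estimators. Sec. 3 states the results, discusses their scope and sketches the main argument. Sec. 4 concludes, and the appendices contain the proofs.

**Notation.** Let $N,T\ge2$ and $\delta\in(0,1)$. Write
$$P=N+T,\quad m=\min(N,T),\quad \ell=\log(NT/\delta),\quad L=\sqrt{\log P},\quad J=\lceil\log_2 NT\rceil.$$
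A *line* is a row or a column, and $z_x$ is the factor of line $x$. A set $\mathbf D$ of lines has size $\mu(\mathbf D)=\#\text{rows}/N+\#\text{columns}/T$. An entry is *off* $\mathbf D$ if it lies on no line of $\mathbf D$. We write $\|\Delta\|_{\setminus\mathbf D}$ for the largest absolute entry of $\Delta$ off $\mathbf D$, with $\max\emptyset=0$. The Euclidean inner product and norm over $\Omega$ are $\langle\cdot,\cdot\rangle_\Omega$ and $\|\cdot\|_\Omega$. The all-ones matrix is $\mathbf 1$, and $\circ$ is the entrywise product.

## 2 Problem set-up and algorithm

### 2.1 Sequential policy and factor model

We regard the factors as fixed, except where Assum. 3 is invoked.

**Assumption 1 (Sequential policy).** There is a filtration $(\mathcal G_t)$ such that $(A_{it})_i$ is $\mathcal G_{t-1}$-measurable and $(\varepsilon_{it})_i$ is $\mathcal G_t$-measurable. Given $\mathcal G_{t-1}$, the variables $(\varepsilon_{it})_i$ are independent, centered and bounded by $1$.

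The assignments may thus depend on the factors, on all past outcomes and on shared randomness.

**Assumption 2 (Nondegenerate factors).** All factors have norm at most $1$. For some $\lambda>0$, we have $\frac1N\sum_iu_iu_i^\top\succeq\lambda I$ and $\frac1T\sum_tv_tv_t^\top\succeq\lambda I$.

Taking traces gives $d\le1/\lambda$. For Thm. 3 only, the conditions on the time factors are replaced by the following one, which covers the i.i.d. model of [1].

**Assumption 3 (Fresh time factors).** The vector $v_t$ is $\mathcal G_t$-measurable, $\|v_t\|\le1$, and $\mathbb E[v_tv_t^\top\mid\mathcal G_{t-1}]=\Sigma\succeq\lambda I$ for a fixed $\Sigma$. The noise condition in Assum. 1 holds given $(\mathcal G_{t-1},v_t)$.

### 2.2 Resilient designs

Let $\mathcal M$ be the set of $N\times T$ matrices with rank at most $d$ and entries in $[-1,1]$. Fix $p\in(0,1]$ and $\kappa\ge1$. An *erasure of size* $\phi>0$ consists of a set $\mathbf D$ of lines with $\mu(\mathbf D)\le\phi$ and a set $\mathbf F$ of at most $\phi pNT$ entries. An entry of $\Omega$ *survives* if it is off $\mathbf D$ and outside $\mathbf F$.

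**Definition 1.** The design is *$(p,\kappa)$-resilient* if, for every erasure of any size $\phi$ and every $\Theta'\in\mathcal M$, some set $\mathbf D'$ of lines satisfies
$$\mu(\mathbf D')\le\kappa\phi,\qquad\|\Theta'-\Theta\|_{\setminus\mathbf D'}\le\kappa\max_{e\text{ survives}}|\theta'_e-\theta_e|.$$

This property involves only $\Omega$ and $\Theta$, and it is preserved when $\Omega$ grows. It is a quantitative relative of the completability conditions in [9, 10], and resembles soundness for locally testable codes.

### 2.3 Algorithm

**Estimate for general designs.** In the tradition of test-based estimation [11], we seek a matrix whose residuals pass a family of local tests. For $\tau,w>0$, let
$$\psi_{\tau,w}(a)=\operatorname{sign}(a)\min\{1,(|a|-\tau)_+/w\}.$$
For nonempty $\mathbf D$, a *$\mathbf D$-test at $\Theta'$* is a matrix with entries
$$g_e=\psi_{\tau,w}(\theta^1_e-\theta^2_e)\,1\{e\text{ is off }\mathbf D_0\}.$$
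Here $\mathbf D_0\subseteq\mathbf D$, and $\Theta^1,\Theta^2$ have rank at most $d$ and agree with $\Theta'$ off $\mathbf D$. Define
$$\mathcal S(\Theta')=\sup_{\mathbf D,\,g}\frac{|\langle g,Y-\Theta'\rangle_\Omega|}{\sqrt{\mu(\mathbf D)(1+\|g\|_\Omega^2)}},$$
where $g$ ranges over the $\mathbf D$-tests at $\Theta'$. Our estimate is any measurable $\widehat\Theta\in\mathcal M$ with $\mathcal S(\widehat\Theta)\le\inf_{\mathcal M}\mathcal S+1$. It does not use $p$, $\kappa$, $\lambda$, $\delta$ or the policy.

**Estimate for overlapping designs.** Let $\gamma>0$ be a sufficiently small constant depending on $\lambda$, and put $n_0=\lceil\ell/\gamma\rceil$. Distinct units $j,k$ *meet* at time $s$ if $A_{js}=A_{ks}=1$.

1. *Weights.* Take a trial value $n\in[T]$. For each $j$, visit its meetings in chronological order, breaking ties by unit index. Give the meeting with $k$ at $s$ the largest weight $\omega_{jks}$ that keeps
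$$\omega_{jks}\le1/n_0,\qquad\textstyle\sum_k\omega_{jks}\le N/n,\qquad\sum_s\omega_{jks}\le1.$$
All other weights are zero. Put $W_{jk}=\sum_s\omega_{jks}$ and $M_{jk}=\sum_s\omega_{jks}Y_{js}Y_{ks}$. Retain the largest trial value $\hat n$ for which each row of $W$ has at most $\gamma N$ entries below $1$.

2. *Unit features.* Start with $G=0$, and let $O$ hold the top $d$ left singular vectors of $M$. Repeat $\lceil\log_2T\rceil+1$ times:
$$X\gets\big(M+(\mathbf 1-W)\circ G\big)O,\qquad G\gets X(O^\top X)^{-1}X^\top,\qquad O\gets X(X^\top X)^{-1/2}.$$
Let $x_j$ be the $j$th row of $X/\sqrt N$.

3. *Fit at time $t$.* Put $\tau=\lambda^2/10$ and $\varkappa=\tau^{-1}\log(8N/\tau)$. For each $a$ in a fixed $\tau/8$-net of the unit sphere, give unit $j$ the weight $A_{jt}\min\{1,e^{\varkappa(\langle a,x_j\rangle-2\tau)}\}$. Let $Z_a$ be the total weight, and let $\bar x_a,\bar Y_a$ be the weighted means of $x_j,Y_{jt}$. Compute
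$$\hat b\in\arg\min_b\max_a\frac{|\bar Y_a-\langle\bar x_a,b\rangle|}{Z_a^{-1/2}+\varkappa\hat n^{-1/2}}.$$

The estimate $\widetilde\theta_{it}$ is $\langle x_i,\hat b\rangle$ clipped to $[-1,1]$, or $0$ if a step is undefined. For fixed $\lambda$, it takes polynomial time. Pairwise moments were used in [1, 12]. The greedy weights borrow from online matching [13], and the asymmetric moment matrix follows an idea in [14].

### 2.4 Two illustrative examples

**Example 1 (Expanding sub-design).** Fix $\zeta>0$ and suppose $m\ge P^\zeta$. Put $n_x=pT$ for rows and $n_x=pN$ for columns. Suppose $\Omega$ contains a $0/1$ mask $B$ with $\|B/p-\mathbf 1\|_{\rm op}\le P^{-\zeta}\sqrt{NT}$. Suppose also that every line $x$ has at most $2n_x$ neighbors $y\sim x$ in $B$, and that $\sum_{y\sim x}z_yz_y^\top\succeq\frac\lambda2n_xI$. The mask $B$ may be unknown and may depend on the outcomes.

**Example 2 (Rolling enrollment).** The study has $k\ge2$ waves, on sub-panels $R_a\times S_a$ that together include every row and column. Within each sub-panel, the design is $(p,\kappa)$-resilient. Moreover, $\frac1T\sum_{s\in S_a}v_sv_s^\top\succeq\lambda I$ for $a\le k$, and $\frac1N\sum_{j\in R_a\cap R_{a+1}}u_ju_j^\top\succeq\lambda I$ for $a<k$. Units in distant waves need never meet.

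**Proposition 1.** In Ex. 1, the design is $(p,\kappa(\lambda,\zeta))$-resilient once $P\ge P_0(\lambda,\zeta)$. In Ex. 2, it is $(p,\kappa'(\kappa,\lambda,k))$-resilient.

## 3 Main results

### 3.1 Non-asymptotic guarantee at the unit×time level

**Theorem 1 (Error bound without exploration).** Under Assums. 1 and 2, the following holds with probability at least $1-\delta$, for a universal constant $C$. Let $(p,\kappa)$ be any pair for which the realized design is resilient, and put $Q=2^{15}\kappa^3/\lambda^2$. If
$$pm\ge Cd\ell\,(QJ)^{L+2},\tag{2}$$
then
$$\max_{i,t}\,(\widehat\theta_{it}-\theta_{it})^2\le C\,Q^{3\sqrt{\log(N+T)}}\;\frac{d\log(NT/\delta)}{p\min(N,T)}.$$

The proof is in App. A. The pair $(p,\kappa)$ may be chosen after seeing the data. For fixed $\kappa,\lambda,\zeta$ and polynomially small $\delta$, condition (2) holds when $pm\ge P^\zeta$ and $P$ is large.

### 3.2 A matching lower bound

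**Theorem 2 (The subpolynomial factor is necessary).** There is a universal $\kappa_0$ with the following property. Let $\zeta\in(0,1/2)$, $N=T\ge N_0(\zeta)$ and $N^\zeta\le pN\le N^{1-\zeta}$. There is an entry $(i,t)$ such that, for every estimator $\check\theta$, some experiment satisfies
$$\mathbb P\Big(\Omega\text{ is }(p,\kappa_0)\text{-resilient and }(\check\theta-\theta_{it})^2\ge\frac{e^{\sqrt{\zeta\log N}}}{pN}\Big)\ge\frac13.$$
This experiment has i.i.d. noise and a deterministic policy, and it obeys Assums. 1 and 2 with $d=3$ and $\lambda=1/20$.

The proof is in App. B. As in [1], the estimator sees the assignments and outcomes but is not told the policy. In this range of parameters, the best guarantee on resilient designs therefore lies between $e^{c\sqrt{\log N}}/(pN)$ and $e^{C\sqrt{\log N}}/(pN)$.

### 3.3 Sharper guarantee for overlapping designs

Say that the design has *overlap* $n\in[T]$ if, after any $n$ time points are removed, each unit still meets all but $\gamma N$ of the units at least $n_0$ times each. We measure the information available at time $t$ by
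$$m_t=\min_{\|a\|=1}\#\{j:A_{jt}=1,\ |\langle a,u_j\rangle|\ge\sqrt\lambda/2\}.$$

**Theorem 3 (Polynomial-time error bound).** Suppose Assums. 1 and 3 hold, and the unit factors satisfy Assum. 2. With probability at least $1-\delta$, if the realized design has overlap $n$, then for all $i,t$,
$$(\widetilde\theta_{it}-\theta_{it})^2\le C_\lambda\Big(\frac{\ell}{m_t}+\frac{\ell^3}{n}\Big).$$

The proof is in App. C. We next specialize both upper bounds to the policies of [1].

**Corollary 1.** Suppose (E) holds.

(a) In the setting of Thm. 1, let $p_Tm\ge P^\zeta$ and $P\ge P_0(\lambda,\zeta)$. With probability at least $1-P^{-9}$,
$$\max_{i,t}(\widehat\theta_{it}-\theta_{it})^2\le \frac{e^{C_{\lambda,\zeta}\sqrt{\log P}}}{p_Tm}.$$

(b) In the setting of Thm. 3, let $p_T^2T\ge C_\lambda\ell$. With probability at least $1-2\delta$, for all $i,t$,
$$(\widetilde\theta_{it}-\theta_{it})^2\le C_\lambda\ell^3\Big(\frac1{p_tN}+\frac1{p_TT}\Big).$$

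For fixed $t$, part (b) replaces both rates in (1) by $\widetilde O(T^{-(1-\beta)}+N^{-1})$. This is optimal up to logarithms when $p_s\asymp s^{-\beta}$ (App. D). For $N\asymp T$, part (a) gives $T^{-(1-\beta)+o(1)}$ for every $\beta<1$, whereas (1) needs $\beta<1/2$.

### 3.4 Discussion on the scope of the results

Our constants depend on the smallest eigenvalue of the second moment of the unit factors. The bound in [1] depends instead on the probability of drawing a nearby unit. Every fixed pair of factor laws allowed in [1] with $\Theta\ne0$ satisfies our assumptions with high probability, after rescaling and restriction to the span of the unit factors. We claim no improvement for laws that degenerate as $N$ grows.

Unlike nearest neighbors, our estimators use $d$, and the second also uses $\lambda$ and $\delta$. We have no polynomial-time algorithm for $\widehat\Theta$.

### 3.5 Proof sketch

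A union bound over all low-rank matrices costs order $dP$, which is too much to control one entry. A test that alters only the lines in $\mathbf D$ costs order $d|\mathbf D|$, and martingale concentration handles it under any policy.

Order the lines by their error. If the error decays slowly along this order, its maximum is comparable to its typical value. Otherwise it drops sharply outside some set $\mathbf D$. Resilience then supplies many observed discrepancies on $\mathbf D$, and a $\mathbf D$-test detects them. Requiring a constant-factor drop each time the set grows by a factor $K$ loses $K$ in the union bound and $e^{O(\log P/\log K)}$ across scales. Balancing the two gives $e^{O(\sqrt{\log P})}$.

For the lower bound, a policy selects units according to their noise. This hides a perturbation that doubles at each level of a tree. A tree with $k$ such levels needs about $2^{k^2}$ blocks of units, so $k$ can be of order $\sqrt{\log N}$.

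## 4 Conclusion

Unit×time counterfactuals can be estimated after experiments that never randomize, provided the final design is resilient. The worst-case loss relative to the parametric rate is smaller than every power of $N$ and larger than every power of $\log N$. Efficient computation on all resilient designs, confidence intervals and nonlinear factor models remain open.

## Appendix A. Proof of Thm. 1: Error bound without exploration

### A.1 Two lemmas

The first lemma converts matrix errors into factor errors.

**Lemma 1.** Let the row set $R$ and column set $S$ satisfy $\frac1N\sum_Ru_ju_j^\top\succeq\frac\lambda2I$ and $\frac1T\sum_Sv_sv_s^\top\succeq\frac\lambda2I$. This holds if the omitted lines have size at most $\lambda/2$. Let $\Theta'=\Theta+\Delta$ have rank at most $d$, and put
$$\bar r=\frac{\|\Delta_{RS}\|_F}{\sqrt{NT}},\qquad r_j=\frac{\|\Delta_{jS}\|}{\sqrt T},\qquad r_s=\frac{\|\Delta_{Rs}\|}{\sqrt N}.$$
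If $\bar r\le\lambda/4$, then $\Theta'$ has factors $z'_x=z_x+h_x$ with $\|h_x\|\le4(\bar r+r_x)/\lambda$ for every line $x$.

If also $\Theta'\in\mathcal M$, then $|\Delta_{xy}|\le\|h_x\|+10\|h_y\|/\lambda$. Furthermore, for any set $\mathbf Y$ of lines crossing $x$ with $\sum_{\mathbf Y}z_yz_y^\top\succeq aI$,
$$a\|h_x\|\le\sum_{y\in\mathbf Y}\big(|\Delta_{xy}|+10\|h_y\|/\lambda\big).\tag{3}$$

*Proof.* Write $\Theta=UV^\top$. The pseudoinverses $U_R^+$ and $V_S^+$ have norms at most $\sqrt{2/(\lambda N)}$ and $\sqrt{2/(\lambda T)}$. Hence $G=U_R^+\Theta'_{RS}(V_S^+)^\top$ satisfies $\|G-I\|\le2\bar r/\lambda\le1/2$. Since $G$ is invertible and $\Theta'$ has rank at most $d$,
$$\Theta'=\Theta'_{\cdot S}(V_S^+)^\top G^{-1}U_R^+\Theta'_{R\cdot}.$$
So we may take $u'_j=u_j+V_S^+\Delta_{jS}^\top$ and $v'_s=G^{-1}(v_s+U_R^+\Delta_{Rs})$, which gives the first claim.

If $\Theta'\in\mathcal M$, then $r_x\le2$, so $\|z'_x\|\le10/\lambda$. The other claims follow from $\Delta_{xy}=\langle h_x,z_y\rangle+\langle z'_x,h_y\rangle$ and $a\|h_x\|^2\le\|h_x\|\sum_{\mathbf Y}|\langle h_x,z_y\rangle|$. ∎

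**Lemma 2.** Put $\Lambda^2=Cd\ell\max(N,T)/\lambda$, with $C$ a large universal constant. With probability at least $1-\delta$, for every nonempty $\mathbf D$ and all $\mathbf D$-tests $g,g'$ at $\Theta$,
$$|\langle g-g',\varepsilon\rangle_\Omega|\le\Lambda\sqrt{\mu(\mathbf D)(1+\|g-g'\|_\Omega^2)}.$$

*Proof.* Fix $f\in[-2,2]^{N\times T}$. Hoeffding's lemma, applied one time point at a time, gives $\mathbb E\exp(a\langle f,\varepsilon\rangle_\Omega-a^2\|f\|_\Omega^2/2)\le1$ for all real $a$. Markov's inequality and a union bound over the value of $\lceil\|f\|_\Omega^2\rceil$ yield
$$\mathbb P\Big(|\langle f,\varepsilon\rangle_\Omega|>\sqrt{2r(1+\|f\|_\Omega^2)}\Big)\le8NTe^{-r}.\tag{4}$$

Fix $\mathbf D$ and put $k=4d\mu(\mathbf D)\max(N,T)/\lambda$. A matrix of rank at most $d$ that agrees with $\Theta$ off $\mathbf D$ is determined by at most $k$ factor coordinates. Indeed, if $\mu(\mathbf D)\le\lambda/2$, Lemma 1 lets us keep the true factors outside $\mathbf D$, and $d|\mathbf D|\le k$. Otherwise $dP\le k$.

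Round each test toward zero to multiples of $1/(NT)$. The rounded test is determined by $\mathbf D_0$ and the signs of the $2(NT)^2$ quadratic polynomials
$$\pm(\theta^1_e-\theta^2_e)-\tau-iw/(NT),\qquad i\in[NT],$$
in at most $2k+2$ variables. By Warren's theorem, in the version allowing zeros [15], $a$ polynomials of degree at most two in $b$ variables have at most $(16ea)^b$ sign patterns. Hence there are at most $(NT)^{C'k}$ rounded pairs of tests.

Apply (4) to their differences with $r=C''k\ell$. At most $P^q$ sets have $q$ lines, and $k\ge|\mathbf D|$, so the failure probabilities sum to at most $\delta$. Rounding changes the inner product by at most $2$ and the norm by at most $1$. These changes are absorbed because $\mu(\mathbf D)\max(N,T)\ge1$. ∎

### A.2 Main argument

Work on the event of Lemma 2. Zero is a test, so $\mathcal S(\Theta)\le\Lambda$ and $\mathcal S(\widehat\Theta)\le2\Lambda$. Put $\Delta=\widehat\Theta-\Theta$ and assume $\Delta\ne0$.

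**Step (i): Choosing a scale.** Let $\eta(q)=\min_{\mu(\mathbf D)\le q}\|\Delta\|_{\setminus\mathbf D}$, which vanishes for $q\ge1$. Choose $q\in(0,1)$ at which $q^{1/L}\eta(q)$ is at least half its supremum, and write $\eta=\eta(q)\in(0,2]$. Then $\eta(q')\le2(q/q')^{1/L}\eta$ for all $q'>0$. In particular,
$$\|\Delta\|_{\max}=\eta(1/P)\le2e^L\eta.\tag{5}$$

Set $Q_1=Q\max(1,J\eta/2)$ and $Q_2=QJ\ge Q_1$. Set also $b_0=2\kappa\eta$ and $b_i=2\eta/Q_i$ for $i=1,2$. We build $\mathbf D_0\subseteq\mathbf D_1\subseteq\mathbf D_2$ as follows. Let $\mathbf D_0$ attain $\eta(q/\kappa)$. If $Q_i^Lq\le\lambda/6$, obtain $\mathbf D_i$ by adding to $\mathbf D_{i-1}$ a set that attains $\eta(Q_i^Lq)$; its size is then at most $\lambda/2$. Otherwise let $\mathbf D_i$ contain all lines. In either case,
$$\|\Delta\|_{\setminus\mathbf D_i}\le b_i\quad(i=0,1,2),\qquad\mu_i:=\mu(\mathbf D_i)\le12Q_i^Lq/\lambda\quad(i=1,2).$$
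The set $\mathbf D_1$ is nonempty because $b_1<\eta$.

Put $\xi=\eta/\kappa$. More than $qpNT/\kappa$ entries of $\Omega$ off $\mathbf D_0$ satisfy $|\Delta_e|\ge\xi$. If not, these entries and $\mathbf D_0$ would form an erasure of size $q/\kappa$, and resilience would give $\eta(q)<\kappa\xi=\eta$.

**Step (ii): Localizing the error.** If $\mathbf D_1$ contains all lines, put $H_1=H_2=H_3=\widehat\Theta-\Theta$. Otherwise apply Lemma 1 to $\widehat\Theta$, omitting the larger of $\mathbf D_1,\mathbf D_2$ that does not contain all lines. This gives $\|h_y\|\le8b_i/\lambda$ whenever $y\notin\mathbf D_i$, for $i=0,1,2$.

Let $\Theta[\mathbf E]$ be the matrix with factors $z'$ on $\mathbf E$ and $z$ elsewhere. With $\mathbf D_3$ the set of all lines, define
$$H_i=\Theta[\mathbf D_i]-\Theta[\mathbf D_i\setminus\mathbf D_1],\qquad i=1,2,3.$$
At the crossing of $x$ and $y$, this equals $\Delta_{xy}$ if both lines are in $\mathbf D_1$, and zero if neither is. If only $x$ is in $\mathbf D_1$, it equals $\langle h_x,z_y+1\{y\in\mathbf D_i\}h_y\rangle$. Put $w=\xi/(8J)$. At every entry off $\mathbf D_0$, it follows that
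$$|H_3-\Delta|\le\frac{8b_1}\lambda\le\frac\xi4,\qquad
\frac{|H_3-H_i|}{w}\le\frac{64b_0b_i}{\lambda^2w}=\frac{QJ\xi}{16Q_i}\le\frac18\quad(i=1,2).\tag{6}$$

**Step (iii): Choosing a threshold.** Let $\tau_k=\xi/2+2kw$ for $0\le k\le J$. Let $\nu_k$ count the entries of $\Omega$ off $\mathbf D_0$ with $|H_3|\ge\tau_k$. Step (i) and (6) give $\nu_J>qpNT/\kappa$. Since $\nu_0\le2^J$, some $k<J$ has $\nu_k\le2\nu_{k+1}$. Write $\nu=\nu_{k+1}\ge\nu_J$.

Let $g_i=\psi_{\tau_k+w,w}(H_i)$ off $\mathbf D_0$, and zero elsewhere. Then $g_3$ is a $\mathbf D_1$-test at $\widehat\Theta$, and $g_1$ is a $\mathbf D_1$-test at $\Theta$. Both $g_1$ and $g_2$ are $\mathbf D_2$-tests at $\Theta$. By (6), each $g_i$ has at most $2\nu$ nonzero entries in $\Omega$, and entrywise
$$|g_3-g_2|\le\xi/16,\qquad|g_2-g_1|\le J\xi/8.$$
Also, $g_3\circ\Delta$ is nonnegative everywhere and at least $\xi/4$ on $\nu$ observed entries.

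**Step (iv): Putting it together.** Decompose
$$\langle g_3,\Delta\rangle_\Omega=-\langle g_3,Y-\widehat\Theta\rangle_\Omega+\langle g_1,\varepsilon\rangle_\Omega+\langle g_2-g_1,\varepsilon\rangle_\Omega+\langle g_3-g_2,\varepsilon\rangle_\Omega.$$
Bound the first term using $\mathcal S(\widehat\Theta)\le2\Lambda$, the next two by Lemma 2, and the last using $|\varepsilon_e|\le1$. We get
$$\nu\xi/4\le6\Lambda\sqrt{\mu_1\nu}+\Lambda\sqrt{\mu_2}\,(1+J\xi\sqrt\nu)+\nu\xi/8.$$
With $\rho_i=\Lambda^2\mu_i/\nu$, this reads
$$\xi/8\le6\sqrt{\rho_1}+\sqrt{\rho_2/\nu}+J\xi\sqrt{\rho_2}.$$
We have $1/\nu\le\rho_1\le\rho_2$ and $\kappa^2\rho_i\le C'QQ_i^Ld\ell/(pm)$. Thus (2) ensures $\kappa J\sqrt{\rho_2}\le1/56$, and so $\eta=\kappa\xi\le112\kappa\sqrt{\rho_1}$.

This first shows that $J\eta\le2$, that is, $Q_1=Q$. It then shows that $\eta^2\le C''Q^{L+1}d\ell/(pm)$. Now use (5), together with $L\ge1$ and $Q\ge e^2$. ∎

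## Appendix B. Proof of Thm. 2: The subpolynomial factor is necessary

Let the noise have density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Since $\int((\sqrt f)')^2=\pi^2/4$, subadditivity of squared Hellinger distance gives
$$\mathrm{TV}(a+\varepsilon,\ a'+\varepsilon)\le\tfrac\pi2\|a-a'\|_2\tag{7}$$
for any mean vectors $a,a'$. Outcomes under the other treatments are pure noise. We construct two random experiments, indexed by $\sigma=\pm1$.

**Step (i): A tree of blocks.** Choose $n\in[pN,4pN)$ with $2n$ a power of $4$. Set
$$k_0=\big\lfloor\sqrt{(\zeta/2)\log_2N}\big\rfloor,\qquad\eta_k=2^{k_0-k}/\sqrt{2n},\qquad K=\lceil\log_2N\rceil+7.$$
For large $N$ we have $\eta_0\le1/2$.

A *block* consists of $n$ rows, and level $0$ has one block. For $1\le k\le K$, each block at level $k-1$ is the *parent* of $2n$ columns at level $k$, with $n$ of each *kind* $c\in\{1,2\}$. Split these columns into groups of size $\min(2n,\eta_k^{-2})$. Give each group its own *child* block at level $k$.

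Each level has at most $\prod_{k=1}^{k_0}4^{k_0-k}\le N^{\zeta/2}$ blocks. For large $N$, the tree therefore uses at most $N/4$ rows and $N/4$ columns. The remaining lines are *reference* lines. In time, the columns appear by increasing level, with the reference columns last.

**Step (ii): Factors.** Let $e_0,e_1,e_2$ be the standard basis. Put $a_k=e_1$ for odd $k$ and $a_k=e_2$ for even $k$. Each factor is one half of the following vector.

- A reference line has $e_0$, $e_1$ or $e_2$. Each of these is used by at least $N/5$ rows and $N/5$ columns.
- A level-$k$ column of kind $c$ has $\sigma\eta_ke_0+a_k+a_{k-1}/(2c)$.
- A level-$k$ row $j$ has $e_0+\alpha_j^\sigma a_k$, where $\alpha_j^\sigma=(\chi_j^\sigma-\sigma)\eta_k$.

Here $\chi_j^\sigma=0$ at level $0$ and $\chi_j^\sigma=\sigma$ at level $K$. At the other levels, the $\chi_j^\sigma$ are independent uniform signs. Assum. 2 holds with $\lambda=1/20$.

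The target $(i,t)$ pairs a level-$0$ row with a reference column of vector $a_0$. Thus $\theta_{it}=-\sigma\eta_0/4$.

**Step (iii): Policy.** Every tree column treats its whole child block. For a row $j$ at level $0<k<K$, this yields a vector $y_j$ of at most $\eta_k^{-2}$ outcomes, each with mean $\chi_j^\sigma\eta_k/4$. Let $f_\pm$ be the two possible densities of $y_j$.

The policy knows $\sigma$ and $\chi_j^\sigma$. After seeing $y_j$, it draws $\chi_j^{-\sigma}$ from the posterior law of a uniform sign given $y_j$. The triple $(\chi_j^+,\chi_j^-,y_j)$ then has density
$$\frac{f_{\chi^+}(y)f_{\chi^-}(y)}{2(f_+(y)+f_-(y))}\tag{8}$$
in both experiments, independently across rows. This is the familiar symmetry between a parameter and a posterior draw.

Give each tree row the *class* $c_j=1-(\chi_j^+-\chi_j^-)/2\in\{0,1,2\}$. At level $k$ we have $\alpha_j^+-\alpha_j^-=-2c_j\eta_k$, and class $0$ implies $\alpha_j^+=\alpha_j^-=0$. The remaining assignments are as follows.

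- A tree column of kind $c$ treats the class-$c$ rows of its parent block, and the reference rows of vectors $e_1$ and $e_2$.
- A reference column treats all reference rows and all class-$0$ rows. It also treats each other level-$k$ row, unless its own vector is $a_k$.

Every assignment depends only on earlier outcomes and on the policy's own information.

**Step (iv): Indistinguishability.** Condition on the triples (8), which determine the design. At a level-$k$ column of kind $c$, a treated parent row has mean $(\sigma\eta_k+\alpha_j^\sigma/(2c))/4$. This does not depend on $\sigma$, because $2\eta_k=\eta_{k-1}$. The observed means on reference lines do not depend on $\sigma$ either.

Only the entries between level-$K$ columns and their children remain. Their means are $\sigma\eta_K/4$, with $\eta_K\le1/(128N)$. By (7), the two laws of the data are within $0.01$ in total variation. Hence, for some $\sigma$, the event $|\check\theta-\theta_{it}|\ge\eta_0/4$ has probability at least $0.49$. For large $N$,
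$$\eta_0^2/16\ge4^{k_0}/(128pN)\ge e^{\sqrt{\zeta\log N}}/(pN).$$

**Step (v): Resilience.** By (7) and (8), a row at level $0<k<K$ has class $0$ with probability at least
$$\tfrac14\int\min(f_+,f_-)\ge\tfrac14(1-\pi/4)>\tfrac1{20}.$$
So with probability at least $1-Ne^{-n/160}$, every child block has at least $n/40$ class-$0$ rows. We prove resilience on this event.

Take an erasure $(\mathbf D,\mathbf F)$ of size $\phi$ and a matrix $\Theta+\Delta\in\mathcal M$. Let $\xi$ be the largest surviving $|\Delta_e|$. We may assume that $\phi$ and $\xi$ are below small constants. Otherwise Def. 1 holds with $\mathbf D'$ equal to all rows or to the empty set.

Call a line *damaged* if it is in $\mathbf D$ or contains at least $n/200$ entries of $\mathbf F$. At most $401\phi N$ lines are damaged. Let $\mathbf D'$ consist of:

- the damaged lines;
- the tree columns whose child block has at least $n/200$ damaged rows;
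- the rows of every block that is the parent of at least $n/2$ columns of the preceding two types.

Each of the last two additions multiplies the count by at most a constant. Hence $\mu(\mathbf D')\le C\phi$.

Let $R,S$ be the undamaged reference rows and columns, and put $\eta=\|\Delta_{RS}\|_{\max}$. On these lines, $\bar r$ and $r_x$ are at most $\xi+\eta\sqrt{n/N}$. Lemma 1 gives $\eta\le C(\xi+\eta\sqrt{n/N})$. For large $N$, we obtain $\eta\le C\xi$ and $\|h_x\|\le C\xi$ on $R$ and $S$.

Now apply (3) to the other lines outside $\mathbf D'$, in the following order.

1. A class-$0$ row has surviving entries in columns of $S$ with all three basis vectors.
2. A tree column has surviving entries in rows of $R$ with vectors $e_1,e_2$. It also has one in an undamaged class-$0$ child row, whose vector is $e_0$ and to which item 1 applies.
3. A level-$k$ row of class $c>0$ has surviving entries in columns of $S$ with vectors $e_0,a_{k+1}$. It also has one in a kind-$c$ column outside $\mathbf D'$, whose $a_k$-coordinate is at least $1/4$.

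In each case, the three crossing factors have a Gram matrix bounded below by a universal constant. Thus $\|h_x\|\le C\xi$ outside $\mathbf D'$, and $\|\Delta\|_{\setminus\mathbf D'}\le C\xi$.

The events of Steps (iv) and (v) therefore hold together with probability at least $1/3$. By averaging, this remains true for some fixed value of the signs $\chi^\sigma$ and of the policy's random seed. ∎

## Appendix C. Proof of Thm. 3: Polynomial-time error bound

Here $C$ depends on $\lambda$ but not on $\gamma$.

**Step (i): The weights fill up.** Suppose the design has overlap $n$, and consider that trial value. Unit $j$ distributes total weight at most $N$, so it exhausts its per-time budget $N/n$ at most $n$ times. At any other meeting, the partner $k$ receives $1/n_0$ or has reached total weight $1$. Overlap therefore gives $W_{jk}=1$ for all but $\gamma N$ units $k$. Hence $\hat n\ge n$.

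Put $\xi=\sqrt{\ell/\hat n}$. We may assume that $\varkappa\xi$ is below a small constant and that $m_t\ge1$. Otherwise clipping proves the claim.

**Step (ii): Martingale bounds.** Let $\Gamma=U\Sigma U^\top$ and $E=M-W\circ\Gamma$. The weights at time $s$ are $\mathcal G_{s-1}$-measurable. So
$$E_{jk}=\textstyle\sum_s\omega_{jks}(Y_{js}Y_{ks}-\Gamma_{jk})$$
is a martingale sum with increments at most $5\omega_{jks}$. By construction, $\sum_s\omega_{jks}^2\le1/n_0$ and $\sum_s(\frac1N\sum_k\omega_{jks})^2\le1/n$. Azuma's inequality, with a union bound that includes all trial values, gives with probability at least $1-\delta/2$
$$\|E\|_{\max}\le C\sqrt\gamma,\qquad\max_j\|E_{j\cdot}U\|\le CN\xi.\tag{9}$$

**Step (iii): Contraction.** Let $\Pi$ project onto the column space of $U$. The nonzero eigenvalues of $\Gamma$ lie in $[\lambda^2N,N]$, and $\|M-\Gamma\|_F\le C\sqrt\gamma N$. For small $\gamma$, the initial $O$ therefore satisfies $\|(I-\Pi)O\|\le\|M-\Gamma\|/\sigma_d(M)\le1/2$.

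Suppose a round begins with $\|G-\Gamma\|_{\max}\le r\le1$ and $\|(I-\Pi)O\|\le\min(r,1/2)$. Initially $r=1$ works. We have
$$X-\Gamma O=E\Pi O+E(I-\Pi)O+\big((\mathbf 1-W)\circ(G-\Gamma)\big)O.$$
By (9), each row has norm at most $C\sqrt N(\xi+\sqrt\gamma\,r)$. The rows of $\Gamma O$ have norm at most $\sqrt N$, and
$$O^\top\Gamma O\succeq\tfrac34\lambda^2NI,\qquad\Gamma=\Gamma O(O^\top\Gamma O)^{-1}O^\top\Gamma.$$
Compare this identity with the update of $G$, and use $\|(I-\Pi)O_{\rm new}\|\le\|X-\Gamma O\|/\sigma_d(X)$. The next round satisfies the same hypotheses with
$$r'=C(\xi+\sqrt\gamma\,r)\le C\xi+r/4.$$
Thus the last round has $r\le C\xi$. With $O$ the matrix entering that round and $R=O^\top U\Sigma/\sqrt N$,
$$\|x_j-Ru_j\|\le C\xi,\qquad\|R\|\le1,\qquad\sigma_d(R)\ge\tfrac{\sqrt3}2\lambda^{3/2}.$$

**Step (iv): The fit at time $t$.** Put $b^\star=R^{-\top}v_t$, so that $|\theta_{jt}-\langle x_j,b^\star\rangle|\le C\xi$.

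The fitting weights may depend on the noise at time $t$. To handle this, take $a'$ in a fixed $1/T$-net of the unit ball, and define weights $w_j$ with $\langle a',u_j\rangle$ in place of $\langle a,x_j\rangle$. These are $\mathcal G_{t-1}$-measurable and lie in $[0,1]$. With probability at least $1-\delta/2$, Hoeffding's inequality gives $|\sum_jw_j\varepsilon_{jt}|\le C(\ell\sum_jw_j)^{1/2}$ for all $a'$ and $t$.

When $a'$ is nearest to $R^\top a$, the actual weights equal $w_j(1+O(\varkappa\xi))$. Hence the objective in the third step of the algorithm is at most $C\sqrt\ell$ at $b^\star$. Consequently, for all net points $a$,
$$|\langle\bar x_a,\hat b-b^\star\rangle|\le C\big(\sqrt{\ell/Z_a}+\varkappa\xi\big).\tag{10}$$

Let $a_0$ be a unit vector parallel to $\hat b-b^\star$. We may choose its sign so that at least $m_t/2$ treated units have $\langle a_0,Ru_j\rangle\ge4\tau$. For the nearest net point $a$, all these units have weight $1$. So $Z_a\ge\max(1,m_t/2)$.

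The units with $\langle a,x_j\rangle\le\tau$ have total weight at most $Ne^{-\varkappa\tau}=\tau/8$. Since $\|x_j\|\le2$, we get $\langle a,\bar x_a\rangle\ge\tau/2$ and $\langle a_0,\bar x_a\rangle\ge\tau/4$. Now (10) gives $\|\hat b-b^\star\|\le C(\sqrt{\ell/m_t}+\varkappa\xi)$. The theorem follows because $\varkappa\le C\ell$. ∎

For i.i.d. exogenous time factors, conditioning on one $v_t$ changes only one term of each sum in Step (ii). So the bound also holds conditionally on $(u_i,v_t)$, as in [1].

## Appendix D. Proofs of the proposition and the corollary

### D.1 Proof of Prop. 1

Fix an erasure $(\mathbf D,\mathbf F)$ of size $\phi$ and a matrix $\Theta+\Delta\in\mathcal M$, with largest surviving discrepancy $\xi$. As in App. B, we may assume that $\phi$ and $\xi$ are below constants of our choice.

**Ex. 1.** Let $\rho=P^{-\zeta}$, and let $\gamma$ now denote a small constant chosen below. Constants $C$ depend only on $\lambda$ and $\zeta$. Take $P$ so large that $2d\rho$ and $1/m$ are at most $\gamma/8$.

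*Pruning.* We use the standard pruning argument for expanders [16]. Start with $\mathbf D'=\mathbf D$. While some line $x\notin\mathbf D'$ has more than $\gamma n_x$ entries of $B$ in $\mathbf F$ or on $\mathbf D'$, add it.

Write $\mu'=\mu(\mathbf D')$. The spectral condition bounds the number of entries of $B$ with both lines in $\mathbf D'$ by $pNT(\mu'^2+\rho\mu')$. Summing over the added lines gives
$$\gamma(\mu'-\phi)\le2\phi+\mu'^2+\rho\mu'.$$
So $\mu'\le\gamma/4$ implies $\mu'\le6\phi/\gamma\le\gamma/8$. Each step adds at most $\gamma/8$, so the process ends with $\mu'\le6\phi/\gamma$.

*Average error.* Let $\Delta^\circ$ be $\Delta$ with the lines of $\mathbf D'$ set to zero, and put $\eta=\|\Delta^\circ\|_{\max}$. Bounding row and column sums gives
$$\|(B/p)\circ\Delta^\circ\|_{\rm op}\le(2\xi+\gamma\eta)\sqrt{NT}.$$
By Cramer's rule for a row basis of maximal volume, $\Delta^\circ=\sum_{k\le2d}a_kb_k^\top$ with $\|a_k\|_\infty\le1$ and $\|b_k\|_\infty\le\eta$. Arguing as in [17], we get $\|(B/p-\mathbf 1)\circ\Delta^\circ\|_{\rm op}\le2d\rho\eta\sqrt{NT}$. Since $\Delta^\circ$ has rank at most $2d$,
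$$\bar r=\|\Delta^\circ\|_F/\sqrt{NT}\le C(\xi+\gamma\eta)\le\lambda/4.$$

*Maximal error.* Apply Lemma 1, omitting $\mathbf D'$. Put $f(x)=\|h_x\|$ outside $\mathbf D'$ and $f=0$ on $\mathbf D'$. Then $\|f\|_{L^2(\mu)}\le C\bar r$.

Define $\mathsf Af(x)=n_x^{-1}\sum_{y\sim x}f(y)$. Each remaining line has lost at most $\gamma n_x\le\lambda n_x/4$ neighbors, so (3) gives
$$f\le C\xi+C\mathsf Af.$$
Write $\mathsf A=\Pi+\mathsf R$, where $\Pi$ averages over all crossing lines and $\|\mathsf R\|_{L^2(\mu)}\le\rho$. For $k=\lceil1/\zeta\rceil$,
$$\mathsf A^k=\mathsf R^k+\textstyle\sum_{i<k}\mathsf A^{k-1-i}\Pi\mathsf R^i.$$
We have $\|\mathsf A\|_{\infty\to\infty}\le2$, $\|\Pi\|_{2\to\infty}\le1$ and $\|\mathsf R^k\|_{2\to\infty}\le\sqrt P\rho^k\le1$. Hence $\|\mathsf A^kf\|_\infty\le C\bar r$.

Iterating the inequality for $f$ a total of $k$ times gives $\eta\le C\|f\|_\infty\le C'(\xi+\gamma\eta)$. Choosing $\gamma\le1/(2C')$ finishes the proof.

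**Ex. 2.** Each sub-panel contains at least a $\lambda$-fraction of the rows and of the columns. The erasure therefore has size at most $\phi/\lambda^2$ in it. Let $\mathbf D'$ be the union of the $k$ resulting exceptional sets. Then $\mu(\mathbf D')\le k\kappa\phi/\lambda^2\le\lambda/2$, and $|\Delta_e|\le\kappa\xi$ off $\mathbf D'$ in every sub-panel.

Lemma 1, applied to what remains of the first sub-panel, gives $\|h_x\|\le C\xi$ there. Inequality (3) carries this bound from the remaining rows of $R_a\cap R_{a+1}$ to $S_{a+1}\setminus\mathbf D'$, and then to $R_{a+1}\setminus\mathbf D'$. After $k-1$ rounds, $\|\Delta\|_{\setminus\mathbf D'}\le C_{\kappa,\lambda,k}\,\xi$. ∎

### D.2 Proof of Cor. 1

Put $p=p_T$. For the analysis only, retain each treated entry with probability $p$ divided by its conditional assignment probability. Under (E), this gives a mask $B\subseteq\Omega$ whose entries are i.i.d. Bernoulli$(p)$ given the factors.

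**Part (a).** By the matrix Bernstein inequality [18],
$$\|B/p-\mathbf 1\|_{\rm op}\le C\sqrt{\log P/(pm)}\,\sqrt{NT}\le P^{-\zeta/3}\sqrt{NT}.$$
The scalar and matrix Chernoff inequalities give the other conditions of Ex. 1. The total failure probability is at most $P^{-10}$. Apply Prop. 1 and Thm. 1 with $\delta=P^{-10}$.

**Part (b).** With probability at least $1-\delta/2$, every pair meets at least $p^2T/2\ge2n_0$ times in $B$, and every column of $B$ has at most $2pN+C\ell$ entries. After $n$ time points are removed, the number of other units that meet $j$ fewer than $n_0$ times is at most
$$\frac{n(2pN+C\ell)}{p^2T/4}\le\frac{8nN}{pT}+n.$$
So the design has overlap $n=\lfloor\gamma\min(pT,N)/18\rfloor$. If this is zero, the claim is trivial.

For every unit vector $a$, at least $\lambda N/2$ units have $\langle a,u_j\rangle^2\ge\lambda/2$. Apply Chernoff's inequality on a $\sqrt\lambda/5$-net of directions. With probability at least $1-\delta/2$, we get $m_t\ge\lambda p_tN/4$ for every $t$ with $p_tN\ge C_\lambda\ell$. For other $t$ the claim is trivial. Now apply Thm. 3. ∎

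**Optimality of (b).** Take independent Bernoulli$(p_s)$ assignments, $d=1$, factors in $[1/2,1]$ and the noise of App. B. Shift $u_i$ by $c(1+\sum_sp_s)^{-1/2}$, or shift $v_t$ by $c(1+p_tN)^{-1/2}$. By (7) and Jensen's inequality, the law of the data moves by at most $\pi c/2$ in total variation, while $\theta_{it}$ moves by at least half the shift. Finally, $\sum_sp_s\asymp p_TT$ when $p_s\asymp s^{-\beta}$ with $\beta<1$.
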